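# The price of a positive lower bound in the HALS algorithm for nonnegative matrix factorization: an exact 1/t law

Claude

*Autonomous unpublished manuscript*

**Abstract**
The Hierarchical Alternating Least Squares (HALS) algorithm for Nonnegative Matrix Factorization (NMF) is often protected against division by zero with a lower bound $\epsilon>0$ on the variables. In this paper, we ask whether the effect of this bound disappears as $\epsilon\to0$, and show that it need not. A column that falls to the bound can slow the algorithm down for a period that grows without limit as $\epsilon$ decreases. We prove that the objective value after $t$ iterations always exceeds a stationary value by at most $O(1/t+\epsilon)$. When the rank-one terms have nonzero limits and the fallen columns have nonzero Lagrange multipliers, we determine the coefficient of $1/t$. If the two columns of each term are updated in succession, it is the sum of the squared norms of the affected terms. Near a strict local minimizer we also obtain a formula that is uniform in $t$ and $\epsilon$. This behavior occurs on open sets of data and initial points, at minimizers where the original algorithm converges linearly. Finally, we answer a question of Sano, Migita and Takahashi: replacing $\epsilon$ with zero can destroy approximate stationarity, even at a global minimizer.

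**Keywords** Nonnegative matrix factorization · Hierarchical alternating least squares algorithm · Convergence rate · Singular perturbation

## 1 Introduction

Nonnegative Matrix Factorization (NMF) [13] represents nonnegative data by a small number of nonnegative parts. For an $M\times N$ matrix $X\ge0$, one looks for an $M\times K$ matrix $W$ and an $N\times K$ matrix $H$ that solve
$$\text{minimize } f(W,H)=\tfrac12\|X-WH^{\mathrm T}\|^2\quad\text{subject to } W\ge0,\ H\ge0. \tag{1}$$
The Hierarchical Alternating Least Squares (HALS) algorithm [4] minimizes $f$ exactly over one column at a time. It breaks down if a column vanishes, so it is often applied to
$$\text{minimize } f(W,H)\quad\text{subject to } W\ge\epsilon,\ H\ge\epsilon \tag{2}$$
with a small $\epsilon>0$.

The qualitative theory of this method is well developed. Gillis and Glineur [9] showed that its limit points are stationary for (2), and Kimura and Takahashi [12] proved its global convergence. Convergence of the whole sequence has been studied for block coordinate methods and variants of HALS by Xu and Yin [18, 19] and by Hou et al. [11]. When the resulting rates are applied to (2), however, their constants depend on $\epsilon$ in an unspecified way. The influence of the lower bound on multiplicative updates is discussed in [8, Sect. 4.1].

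Sano, Migita and Takahashi [15] designed an update rule that needs no positive bound and compared it with the one for (2). Their tables contain a curious detail. On face images, the rule for (2) stopped after 83 or 84 iterations from a small initial point. From two larger initial points it did not stop within 500 iterations, and lowering $\epsilon$ from $10^{-4}$ to $10^{-8}$ did not help. Their stopping test depends on the scaling of the factors, so these figures prove nothing about the objective value. They do suggest a question that seems not to have been asked: *what does the lower bound cost in the limit $\epsilon\to0$?*

In this paper, we answer this question. A column $w_k$ that falls to the bound can continue to contribute, because its partner $h_k$ grows to order $1/\epsilon$. The bound is then a fixed fraction of $\|w_k\|$, however small $\epsilon$ is. We call such a column collapsed. Let $f_t(\epsilon)$ be the objective value after $t$ iterations. For the update order $w_1,h_1,w_2,h_2,\dots$, and under the hypotheses of Theorem 4, we prove
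$$\lim_{\epsilon\to0}f_t(\epsilon)-f^*\ \sim\ \frac1t\sum_{k\text{ collapsed}}\|w_k^*h_k^{*\mathrm T}\|^2\qquad(t\to\infty),$$
where the asterisks denote limits. No second-order condition is needed, and the constant involves neither a condition number nor the size of the Lagrange multipliers. We also find the constant for the other update orders, an unconditional upper bound of the same order, and a formula valid for all large $t$ and small $\epsilon$. We know of no earlier rate for this method that is uniform in $\epsilon$.

The closest earlier idea is the slow adjustment of scales in *regularized* factorizations. It was noticed by Papalexakis et al. [14] and analyzed on a toy problem by Cohen and Leplat [5]. In our setting the scale invariance is broken by the constraints, and the algorithm itself creates the imbalance from an initial point independent of $\epsilon$.

Section 2 fixes the notation, and Sect. 3 describes the algorithm and its limit as $\epsilon\to0$. Section 4 proves the $1/t$ law, and Sect. 5 the uniform formula. Section 6 verifies all hypotheses on an open set of examples. Section 7 treats the replacement of $\epsilon$ with zero, and Sect. 8 gives concluding remarks.

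## 2 Notations and definitions

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius norm and inner product, $\odot$ for the entrywise product, $\mathbf 1$ for a vector of ones, and $e_i$ for a coordinate vector. The entrywise maximum of $v$ and $\epsilon$ is $[v]_{\epsilon+}$. For a quantity indexed by $t$, the symbol $\Delta$ denotes its change from $t$ to $t+1$.

Let $w_k$ and $h_k$ be the columns of $W$ and $H$, and put
$$P_k=w_kh_k^{\mathrm T},\qquad G=\sum_kP_k-X.$$
The gradients of $f$ with respect to $w_k$ and $h_k$ are $Gh_k$ and $G^{\mathrm T}w_k$. For $x=(W,H)\ge0$, the projected gradient norm is
$$\psi(x)=\min\{\|\nabla f(x)-\lambda\|:\lambda\ge0,\ \lambda\odot x=0\}.$$
The point $x$ is stationary for (1) if $\psi(x)=0$.

We also regard $f$ as a function on the closed set $\mathcal P$ of tuples $P=(P_1,\dots,P_K)$ of nonnegative matrices of rank at most one. Each $P\in\mathcal P$ has unique nonnegative factors $x(P)$ with $\|w_k\|=\|h_k\|$ for all $k$, and these depend continuously on $P$. We call $P$ stationary if $x(P)$ is. A nonzero term is written as $P_k=\sigma_ku_kv_k^{\mathrm T}$ with nonnegative unit vectors $u_k,v_k$. The quantities $\sigma_k,u_k,v_k$ are smooth functions of $P_k$; for example, $u_k=P_k\mathbf 1/\|P_k\mathbf 1\|$.

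For a stationary tuple $P^*$ with nonzero terms, we define
$$p_k=\|P_k^*\|^2,\quad \alpha_k=\sigma_k^*\mathbf 1^{\mathrm T}G^*v_k^*,\quad \beta_k=\sigma_k^*\mathbf 1^{\mathrm T}G^{*\mathrm T}u_k^*,\quad \gamma_k=\sqrt{\alpha_k\beta_k/\sigma_k^*}.$$
Thus $\alpha_k\ge0$, and $\alpha_k>0$ exactly when some constraint in $w_k\ge0$ has a positive Lagrange multiplier. The same holds for $\beta_k$ and $h_k$.

We use the following case of the nonsmooth Łojasiewicz inequality.

**Theorem 1** (Bolte et al. [3]) *For each stationary point $x^*$ of (1), there are $C>0$ and $\nu\in(0,1]$ such that $|f(x)-f(x^*)|\le C\psi(x)^{1+\nu}$ for all $x\ge0$ near $x^*$.*

## 3 HALS algorithm with a positive lower bound

In this section, we recall the algorithm and construct its limit as $\epsilon\to0$. With $R_k=X-\sum_{l\ne k}P_l$, the update rule is
$$w_k\leftarrow\left[\frac{R_kh_k}{\|h_k\|^2}\right]_{\epsilon+},\qquad h_k\leftarrow\left[\frac{R_k^{\mathrm T}w_k}{\|w_k\|^2}\right]_{\epsilon+}. \tag{3}$$
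Iteration $t$ leads from $P^{(t)}$ to $P^{(t+1)}$. It updates every column once, in any fixed order in which $w_k$ precedes $h_k$ for each $k$. The two usual choices are the *paired order* $w_1,h_1,\dots,w_K,h_K$ and the *block order* $w_1,\dots,w_K,h_1,\dots,h_K$.

**Theorem 2** (Kimura and Takahashi [12]) *For fixed $\epsilon>0$, a sequence generated by (3) has limit points, and all of them are stationary for (2).*

This theorem does not compare different values of $\epsilon$. To do so, we fix $(W^0,H^0)\ge0$ and start from $([W^0]_{\epsilon+},[H^0]_{\epsilon+})$, where $0<\epsilon\le1$. For a positive initial point and small $\epsilon$, this is $(W^0,H^0)$ itself. Unless stated otherwise, constants may depend on the data and the initial point, but not on $t$ or $\epsilon$.

Let $\lambda_k$ be the value of $Gh_k$ just after the update of $w_k$ in iteration $t$. Optimality of the update gives
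$$\lambda_k\ge0,\qquad \lambda_k\odot(w_k^{(t+1)}-\epsilon\mathbf 1)=0. \tag{4}$$
Since $f$ is quadratic in $w_k$, the update decreases $f$ by
$$\tfrac12\|\text{change of }P_k\|^2+\lambda_k^{\mathrm T}(w_k^{(t)}-w_k^{(t+1)}), \tag{5}$$
and both terms are nonnegative. The same statements hold for $h_k$ and the value $\mu_k$ of $G^{\mathrm T}w_k$ just after its update. Put
$$d_t=\sqrt{f_t-f_{t+1}}.$$
By (5), all tuples visited during iteration $t$ are within $O(d_t)$ of each other. They are uniformly bounded, because $f$ does not increase and $0\le P_k\le X+G$.

**Lemma 1** *For each fixed $t$, every tuple visited during iteration $t$ has a limit as $\epsilon\to0$. The norm of each column is asymptotic to $c\epsilon^i$ for some $c>0$ and $i\in\{-1,0,1\}$.*

*Proof* A nonzero rational function has constant sign on some interval $(0,\epsilon_0)$. By induction over the updates, each entry therefore agrees with a rational function of $\epsilon$ for small $\epsilon$. The tuples are bounded, and the column norms lie between $\epsilon$ and $O(1/\epsilon)$. Both claims follow. □

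We denote limits as $\epsilon\to0$ by a bar and put $f^*=\lim_{t\to\infty}\bar f_t$. Our exact formulas concern the following situation.

**Assumption 1** The sequence $\bar P^{(t)}$ converges to a tuple $P^*$ with nonzero terms.

Under this assumption, the limits of all terms visited in late iterations are nonzero, because $\bar d_t\to0$. An update multiplies the norm of its column by the same factor as $\sigma_k$. Hence the exponents in Lemma 1 are eventually independent of $t$, and those of $w_k$ and $h_k$ add up to zero.

**Definition 1** (Collapsed Column) A column is *collapsed* if its exponent is $1$ for all large $t$. Let $\mathcal C$ be the set of indices $k$ with a collapsed column. Put $(\varsigma_k,m_k)=(1,\alpha_k)$ if $w_k$ is collapsed, and $(\varsigma_k,m_k)=(-1,\beta_k)$ if $h_k$ is collapsed.

The numbers $m_k$ are defined because $P^*$ is stationary, as Theorem 3 will show.

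Poorly scaled initial points are known to produce vanishing columns [9, 10]. For example, if $w_K^0h_K^{0\mathrm T}>X$ entrywise, both usual orders give $w_k^{(1)}=\epsilon\mathbf 1$ for all $k<K$. Such an event is hard to undo. Suppose that $h_k$ has exponent $j=\pm1$. The next $w_k$ has exponent $-j$ if the largest entry of $\lim_{\epsilon\to0}R_kv_k$ is positive, and exponent $1$ if that entry is negative. The same holds with $w_k$ and $h_k$ exchanged. Thus a column that is once set to $\epsilon\mathbf 1$ puts its index in $\mathcal C$, unless one of these largest entries is later exactly zero.

## 4 Convergence rate for a vanishing lower bound

In this section, we bound the error in general and then determine its leading term.

### 4.1 Main results

**Theorem 3** *For every $X$, $K$, initial point and update order, all limit points of $\bar P^{(t)}$ are stationary, and there is a constant $C$ such that*
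$$f_t(\epsilon)\le f^*+C(1/t+\epsilon)\qquad(t\ge1,\ 0<\epsilon\le1).$$

Since $\bar d_t\to0$, the set of limit points is connected. So Assumption 1 holds whenever one limit point has nonzero terms and is isolated among the stationary tuples.

The update order enters the exact rate through a $K\times K$ matrix $B$. Put $B_{kk}=p_k$ and, for $k\neq l$,
$$B_{kl}=\begin{cases}\langle P_k^*,P_l^*\rangle,&\text{if the relative order is }w_l,w_k,h_l,h_k,\\-\langle P_k^*,P_l^*\rangle,&\text{if the relative order is }w_k,w_l,h_k,h_l,\\0,&\text{otherwise.}\end{cases}$$
Then $z^{\mathrm T}Bz=\sum_kp_kz_k^2$. Hence
$$A=\big(\varsigma_k\varsigma_l(B^{-1})_{kl}\big)_{k,l\in\mathcal C}$$
has a positive definite symmetric part. For such a matrix, the linear complementarity problem
$$y\ge0,\qquad Ay\ge\mathbf 1,\qquad y^{\mathrm T}(Ay-\mathbf 1)=0 \tag{6}$$
has a unique solution $y^*$ [7, Theorem 3.1.6].

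**Theorem 4** *Under Assumption 1, the following statements hold.*

1. *For every update order,*
$$\limsup_{t\to\infty}t(\bar f_t-f^*)\ge\sum_{k\in\mathcal C,\ m_k>0}\|P_k^*\|^2.$$
2. *If $m_k>0$ for all $k\in\mathcal C$, then*
$$\lim_{t\to\infty}t(\bar f_t-f^*)=\mathbf 1^{\mathrm T}y^*\ge\sum_{k\in\mathcal C}\|P_k^*\|^2,$$
*with equality for the paired order. In particular, $\bar f_t-f^*=o(1/t)$ if $\mathcal C$ is empty.*

For instance, if $K=2$ and $\mathcal C=\{1\}$, the constant is $p_1$ for the paired order and $p_1+\langle P_1^*,P_2^*\rangle^2/p_2$ for the block order.

### 4.2 Proof of Theorem 3

Let $a_k$ and $b_k$ be the values of $\langle G,P_k\rangle$ just after the updates of $w_k$ and $h_k$ in iteration $t$. By (4),
$$a_k=\epsilon\mathbf 1^{\mathrm T}\lambda_k\ge0,\qquad b_k=\epsilon\mathbf 1^{\mathrm T}\mu_k\ge0. \tag{7}$$
We measure the failure of complementarity by $\Gamma=\sum_i|x_i\,\partial_if(x)|$. This is the sum of the absolute values of all row sums and column sums of the matrices $G\odot P_k$. It is therefore a locally Lipschitz function of $P$.

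**Lemma 2** *We have $a_k+b_k=O(d_t+\epsilon)$ and $\Gamma(P^{(t+1)})=O(d_t+\epsilon)$.*

*Proof* By (7), $a_kb_k=O(\epsilon^2\|h_k^{(t)}\|\|w_k^{(t+1)}\|)$. The product of these two norms is the norm of $P_k$ between its two updates, which is bounded. Hence $\min\{a_k,b_k\}=O(\epsilon)$. Also $|a_k-b_k|=O(d_t)$, which proves the first claim.

Just after the update of $w_k$, the row sums of $G\odot P_k$ are nonnegative and add up to $a_k$. They change by $O(d_t)$ during the rest of the iteration. The column sums behave likewise with $b_k$. □

The next lemma is a known variant of the Bochnak–Łojasiewicz inequality [2]. We include its proof.

**Lemma 3** *Every point $x^*$ has a neighborhood on which $|f(x)-f(x^*)|\le C\,\Gamma(x)$ for some $C$.*

*Proof* Otherwise $(x^*,0)$ is in the closure of the semialgebraic set
$$\{(x,\delta):\Gamma(x)<\delta|f(x)-f(x^*)|\}.$$
The curve selection lemma [1, Proposition 8.1.13] gives an analytic curve $(x(\tau),\delta(\tau))$ that starts at $(x^*,0)$ and lies in this set for small $\tau>0$. For a nonzero analytic function $g$, the ratio $\tau g'(\tau)/g(\tau)$ tends to the order of $g$ at zero. Hence, for small $\tau>0$,
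$$0<|f(x(\tau))-f(x^*)|\le2\Big|\sum_i\tau x_i'(\tau)\,\partial_if(x(\tau))\Big|\le C\,\Gamma(x(\tau)).$$
This contradicts $\delta(\tau)\to0$. □

We now prove Theorem 3. By Lemma 2, $\Gamma=0$ at every limit point of $\bar P^{(t)}$. If $P_k\ne0$ there, passing to the limit in (4) gives $Gv_k\ge0$ and $G^{\mathrm T}u_k\ge0$. If $P_k=0$, the $k$-th columns of $x(P)$ vanish, and so do the corresponding gradients. The limit point is thus stationary.

The balanced factors of the tuples in a sublevel set of $f$ form a compact set. Cover its part where $f=f^*$ by finitely many neighborhoods from Lemma 3. Together with Lemma 2, this gives $\eta,C>0$ such that
$$f_{t+1}<f^*+\eta\quad\Longrightarrow\quad f_{t+1}-f^*\le C(d_t+\epsilon).$$
Choose $T$ and $\epsilon_0$ with $f_T(\epsilon)<f^*+\eta$ for $\epsilon\le\epsilon_0$, and put $E_t=\max\{0,f_t-f^*-C\epsilon\}$. If $t\ge T$ and $E_{t+1}>0$, then $E_t\ge E_{t+1}+E_{t+1}^2/C^2$, so
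$$\frac1{E_{t+1}}\ge\frac1{E_t}+\frac1{C^2+\eta}.$$
Hence $E_t\le(C^2+\eta)/(t-T)$ for $t>T$. Enlarging the constant covers the cases $t\le2T$ and $\epsilon>\epsilon_0$. □

### 4.3 Proof of Theorem 4

We first expand one iteration near $P^*$. Put $s_k=\log\|w_k^{(t)}\|$, $\rho_t=\|P^{(t)}-P^*\|+d_t$, and
$$\theta_t=\sum_k\left(\frac{\epsilon}{\|w_k^{(t)}\|}+\frac{\epsilon}{\|h_k^{(t)}\|}\right),\qquad F_t=\sum_k\left(\frac{\alpha_k\epsilon}{\|w_k^{(t)}\|}+\frac{\beta_k\epsilon}{\|h_k^{(t)}\|}\right).$$
Let $\hat f_t$ be the objective value after all entries of $(W^{(t)},H^{(t)})$ equal to $\epsilon$ are replaced with zero.

**Lemma 4** *There is a fixed linear map $L$ such that, whenever $\rho_t$ is small enough,*
$$a_k=(\alpha_k+O(\rho_t))\frac{\epsilon}{\|w_k^{(t)}\|},\qquad b_k=(\beta_k+O(\rho_t))\frac{\epsilon}{\|h_k^{(t)}\|}, \tag{8}$$
$$B\,\Delta s=a-b+L\,\Delta P+O(\rho_td_t). \tag{9}$$
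*If $\theta_t$ is also small enough, then*
$$f_{t+1}-\hat f_{t+1}=F_{t+1}+O((\rho_t+\theta_t)\theta_t),\qquad \hat f_{t+1}-f^*=O((d_t+\theta_t)^{1+\nu}). \tag{10}$$

*Proof* During the iteration, $\sigma_k,u_k,v_k$ and $G$ change by $O(d_t)$ and stay within $O(\rho_t)$ of their values at $P^*$. Each column norm changes by a factor $1+O(d_t)$. Equation (8) now follows from (7).

To prove (9), mark values just after the updates of $w_k$ and $h_k$ by one and two primes. Then
$$b_k-a_k=\langle G''-G',P_k'\rangle+\mu_k^{\mathrm T}\Delta h_k=\langle G''-G',P_k'\rangle+O(d_t^2), \tag{11}$$
where the last step uses (5). The update of $w_l$ changes $G$ by
$$\sigma_l^{(t)}\big(e^{\Delta s_l}u_l^{(t+1)}-u_l^{(t)}\big)v_l^{(t)\mathrm T}=\Delta s_l\,P_l^*+\sigma_l^*\,\Delta u_l\,v_l^{*\mathrm T}+O(\rho_td_t).$$
The update of $h_l$ changes $G$ by $\Delta P_l$ minus this amount. By smoothness, $\Delta u_l$ is a fixed linear function of $\Delta P_l$ up to $O(\rho_td_t)$. Modulo such linear functions and errors, the two changes are therefore $\Delta s_lP_l^*$ and $-\Delta s_lP_l^*$. The difference $G''-G'$ collects the updates after that of $w_k$, up to and including that of $h_k$. In the same sense, the right-hand side of (11) is thus $-(B\,\Delta s)_k$. This proves (9).

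For (10), let $x=x(P^{(t+1)})$. Let $\hat x$ be obtained from $x$ by setting to zero the entries at which the unscaled iterate equals $\epsilon$. Then $\|x-\hat x\|=O(\theta_t)$ and $f(\hat x)=\hat f_{t+1}$. At $x$, the vector $Gv_k$ is within $O(d_t)$ of $\lambda_k/\|h_k^{(t)}\|$. By (4), the latter is nonnegative and supported on the entries set to zero. The same holds for $G^{\mathrm T}u_k$ and $\mu_k/\|w_k^{(t+1)}\|$. Consequently,
$$\langle\nabla f(x),x-\hat x\rangle=F_{t+1}+O(\rho_t\theta_t),\qquad \psi(\hat x)=O(d_t+\theta_t).$$
Taylor's formula and Theorem 1 give (10). □

For the rest of this subsection, we let $\epsilon\to0$ at each large $t$ and omit the bars. All quantities in (8)–(10), including $\Delta s$, have finite limits, and $\rho_t\to0$. Theorem 3 gives $\sum_{j\ge t}d_j^2=O(1/t)$. Thus, for each $\eta>0$,
$$\sum_{T\le t<2T}d_t=O(1),\qquad \min_{T\le t\le(1+\eta)T}d_t\le C_\eta/T. \tag{12}$$

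For $k\in\mathcal C$ with $m_k>0$, let $q_k^{(t)}>0$ be the limit of $m_k\epsilon$ divided by the norm of the collapsed column. Lemma 2 and (8) give $q_k^{(t)}=O(d_t)$. Since $\Delta\log q_k=O(d_t)$, the first part of (12) shows that $q_k$ varies by a bounded factor on $[T,2T]$. The second part then gives
$$q_k^{(t)}=O(1/t). \tag{13}$$

We now prove the first statement. For such a $k$, let $\xi_{k,t}$ and $\xi'_{k,t}$ be the changes of $\log\sigma_k$ in its two updates. They equal $\Delta\log\|w_k\|$ and $\Delta\log\|h_k\|$. Fix a large $t_0$. By (13) and the convergence of $\sigma_k$, the sums of $\xi_{k,t}$ and of $\xi'_{k,t}$ over $t_0\le t<T$ both have absolute value at least $\log T-O(1)$. The Cauchy–Schwarz inequality gives
$$\sum_{t_0\le t<T}t\,(\xi_{k,t}^2+\xi_{k,t}'^2)\ge(2-o(1))\log T.$$
By (5), $d_t^2\ge(1-o(1))\sum_k\frac{p_k}2(\xi_{k,t}^2+\xi_{k,t}'^2)$. Summation by parts now yields
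$$\sum_{1\le t<T}(f_t-f^*)\ge\sum_{1\le t<T}t\,d_t^2\ge\Big(\sum_{k\in\mathcal C,\ m_k>0}p_k-o(1)\Big)\log T,$$
which implies the first statement.

Assume from now on that all $m_k$ are positive. Then $F_t=\mathbf 1^{\mathrm T}q^{(t)}$ and $\theta_t=O(F_t)$. We show that $tq^{(t)}$ follows a perturbed Lotka–Volterra system in the time $\log t$. The Lyapunov function used below is the classical one for such systems; see Takeuchi and Adachi [16].

**Lemma 5** *The vector $tq^{(t)}$ converges to $y^*$.*

*Proof* By (8), $a_k-b_k=\varsigma_kq_k+o(d_t)$ for $k\in\mathcal C$, and $a_k-b_k=0$ otherwise. Moreover, $\Delta\log q_k$ equals $-\Delta s_k$ if $\varsigma_k=1$, and $\Delta s_k-\Delta\log\sigma_k$ if $\varsigma_k=-1$. Hence (9) gives
$$\Delta\log q=-Aq+L'\Delta P+o(d_t)$$
for a fixed linear map $L'$. Put $y^{(t)}=tq^{(t)}\odot\exp(-L'(P^{(t)}-P^*))$. This sequence is bounded by (13), differs from $tq^{(t)}$ by $o(1)$, and satisfies
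$$\Delta\log y=(\mathbf 1-Ay)/t+o(d_t+1/t).$$
Define
$$V(y)=\sum_k\big(y_k-y_k^*-y_k^*\log(y_k/y_k^*)\big),$$
where the logarithmic term is omitted if $y_k^*=0$. Then $V\ge0$, and $V(y)\to0$ if and only if $y\to y^*$. By (6), $(y-y^*)^{\mathrm T}(\mathbf 1-Ay^*)\le0$. So $V_t=V(y^{(t)})$ satisfies, for some $c>0$,
$$\Delta V=(y-y^*)^{\mathrm T}\Delta\log y+O(\|\Delta\log y\|^2)\le-\frac ct\|y-y^*\|^2+o(d_t+1/t).$$
By (12), the error terms over $T\le t<T'$ add up to at most $o(1)(1+\log(T'/T))$, uniformly in $T'$ as $T\to\infty$.

Fix $\eta>0$. If $T$ is large and $V_t\ge\eta$ for $T\le t<T'$, it follows that
$$V_{T'}\le V_T-c_\eta\log(T'/T)+o(1)$$
with $c_\eta>0$. Hence $V_t<\eta$ infinitely often. Since $\Delta V\to0$, each late excursion above $\eta$ starts at height $\eta+o(1)$, and the last inequality keeps it below $\eta+o(1)$. Thus $V_t\to0$. □

By (12), for large $t$ there are $t'\in[(1-\eta)t,t]$ and $t''\in[t,(1+\eta)t]$ with $d_{t'-1},d_{t''-1}\le C_\eta/t$. At these two indices, (10) gives $f-f^*=F+o(1/t)$. Since $f_{t''}\le f_t\le f_{t'}$ and $\eta$ is arbitrary, Lemma 5 yields $t(f_t-f^*)\to\mathbf 1^{\mathrm T}y^*$.

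Finally, let $z$ solve $(Bz)_k=\varsigma_ky_k^*$ for $k\in\mathcal C$ and $(Bz)_k=0$ otherwise. Then $\varsigma_kz_k=(Ay^*)_k\ge1$ on $\mathcal C$, so
$$\mathbf 1^{\mathrm T}y^*=y^{*\mathrm T}Ay^*=z^{\mathrm T}Bz=\sum_kp_kz_k^2\ge\sum_{k\in\mathcal C}p_k.$$
For the paired order, $B$ is diagonal and $y_k^*=p_k$. This completes the proof of Theorem 4. □

## 5 A uniform formula for the error

Theorem 4 lets $\epsilon$ tend to zero first. In this section, we allow any relation between $t$ and $\epsilon$.

### 5.1 Statement of the formula

**Theorem 5** *Consider the paired order under Assumption 1. Suppose that $P^*$ is a strict local minimizer of $f$ on $\mathcal P$ and that $\gamma_k>0$ for all $k$. Then there are $\phi_k\in[0,\infty]$, with $\phi_k=0$ exactly for $k\in\mathcal C$, such that*
$$f_t(\epsilon)-f^*=\sum_{k=1}^K2\epsilon\gamma_k\coth\left(\frac{2\epsilon\gamma_kt}{\|P_k^*\|^2}+\phi_k\right)+o\left(\frac1t+\epsilon\right) \tag{14}$$
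*as $t\to\infty$ and $\epsilon\to0$ independently. Here $\coth\infty=1$.*

A collapsed term thus contributes about $\|P_k^*\|^2/t$ as long as $t\ll1/\epsilon$. It approaches its final contribution $2\epsilon\gamma_k$ only after a number of iterations of order $1/\epsilon$. Decreasing $\epsilon$ prolongs the slow phase and leaves its leading term unchanged.

### 5.2 Proof of Theorem 5

**Lemma 6** *Suppose that $P^{(T)}$ lies in a ball of $\mathcal P$ and that $f_T$ is less than the minimum of $f$ on the bounding sphere. Then all later tuples lie in the ball.*

*Proof* Move the updated column along the segment from its old value to its new one. By convexity, $f\le f_T$ along this path, so the path does not meet the sphere. □

In this proof, $o(1)$ refers to the joint limit in $t$ and $\epsilon$. For every small ball about $P^*$, Lemma 6 applies with some $T$ and all small $\epsilon$. Together with Theorem 3, this gives
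$$\rho_t=o(1),\qquad \sum_{j\ge t}d_j^2\le f_t-f^*=O(1/t+\epsilon). \tag{15}$$

Fix $k$ and omit it from the notation. Put $\kappa=2\epsilon\gamma/p$ and define $\zeta_t$ by $e^{\zeta_t}=\alpha\|h^{(t)}\|/(\gamma\sigma^*)$. By (8),
$$a=(1+o(1))\epsilon\gamma e^{\zeta_t},\qquad b=(1+o(1))\epsilon\gamma e^{-\zeta_t}.$$
Likewise, the $k$-th summand of $F_t$ is $(1+o(1))2\epsilon\gamma\cosh\zeta_t$.

In the paired order, $G''-G'=P''-P'$, so (11) becomes
$$\|P''\|^2-\|P'\|^2=2(b-a)+O(d_t^2).$$
This is a constrained form of a norm identity familiar from rank-one alternating least squares [17]. Since $\Delta\zeta=\log(\|P''\|/\|P'\|)=O(d_t)$, we obtain
$$\Delta\zeta=\frac{b-a}{\|P'\|^2}+O(d_t^2)=-\kappa\big(\sinh\zeta_t+o(1)\cosh\zeta_t\big)+O(d_t^2). \tag{16}$$
Therefore $\omega_t=1/\cosh\zeta_t$ satisfies the perturbed Riccati equation
$$\Delta\omega=\kappa(1-\omega_t^2+o(1))+O(\omega_td_t^2). \tag{17}$$

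If $k\in\mathcal C$, put $\phi=0$. Otherwise $a$ and $b$ vanish as $\epsilon\to0$ at each large $t$, so (16) gives $\Delta\bar\zeta=O(\bar d_t^2)$. Then $\bar\zeta_t$ converges, and we define $\phi\in(0,\infty]$ by $\tanh\phi=\lim_t\bar\omega_t$.

**Lemma 7** *With $g_t=\tanh(\kappa t+\phi)$, we have $\omega_t/g_t=1+o(1)$.*

*Proof* Fix $\eta>0$ and put $D_t=|\omega_t-g_t|$. We have $\Delta g=\kappa(1-g_t^2)+O(\kappa^2)$. By (15) and (17), for large $T$, small $\epsilon$ and $t\ge T$,
$$D_{t+1}\le(1-\kappa g_t)D_t+2\kappa\eta+r_t(g_t+D_t),\qquad(1-\kappa g_t)g_t\le g_{t+1}-\kappa/2,$$
where $r_t\ge0$ and $\sum_{t\ge T}r_t\le\eta$. We claim that
$$D_t+g_t\le\Pi_t\big(D_T+(1+4\eta)g_t\big),\qquad\Pi_t=\prod_{T\le j<t}(1+r_j). \tag{18}$$
This is clear for $t=T$. If it holds for $t$, then $D_t\le\Pi_tD_T+cg_t$ with $c=\Pi_t(1+4\eta)-1\ge4\eta$. Hence
$$(1-\kappa g_t)D_t+2\kappa\eta\le\Pi_tD_T+cg_{t+1}.$$
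Adding $r_t(g_t+D_t)$ and using (18) and $g_t\le g_{t+1}$ proves the claim for $t+1$.

If $k\in\mathcal C$, then $D_T=O(\epsilon)$ for fixed $T$, so $D_T/g_t=O(1/t+\epsilon)$. Otherwise, taking $T$ large and then $\epsilon$ small ensures $D_T\le\eta\tanh\phi\le\eta g_t$. In both cases, (18) gives $\limsup D_t/g_t\le e^\eta(1+5\eta)-1$. Let $\eta\to0$. □

Let $\Phi(t)$ be the sum in (14). Lemma 7 gives $F_t=(1+o(1))\Phi(t)$. We also have $\Phi(t)=O(1/t+\epsilon)$ and $\theta_t=O(F_t)$.

By (15), there are $t'\in[(1-\eta)t,t]$ and $t''\in[t,(1+\eta)t]$ with $d_{t'-1},d_{t''-1}\le C_\eta(1/t+\epsilon)$. By (10), formula (14) holds at $t'$ and $t''$. The function $\Phi(t)$ is nonincreasing, and $t\Phi(t)$ is nondecreasing by the concavity of $\tanh$. Thus $\Phi(t')\le\Phi(t)/(1-\eta)$ and $\Phi(t'')\ge\Phi(t)/(1+\eta)$. Since $f_{t''}\le f_t\le f_{t'}$ and $\eta$ is arbitrary, (14) follows. □

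## 6 An open set of examples

In this section, we show that our hypotheses can hold robustly, at minimizers near which the original HALS algorithm is fast.

**Theorem 6** *Let $K\ge2$ and $M,N>K$. Fix an update order, numbered so that $w_1$ comes first. There is a nonempty open set of positive triples $(X,W^0,H^0)$ with the following properties.*

1. *Assumption 1 holds, $P^*$ is a strict local minimizer, all $\gamma_k$ are positive, and $\mathcal C=\{1\}$.*
2. *For the same $X$ and any initial point near $x(P^*)$, no column collapses and $\bar f_t-f^*$ decays geometrically.*

*Proof* We first compute one run explicitly. Take $X^\circ=\sum_{k\le K}e_ke_k^{\mathrm T}$ and
$$(w_1^0,h_1^0)=(e_1,\mathbf 1),\quad(w_2^0,h_2^0)=(2\cdot\mathbf 1,e_2),\quad(w_k^0,h_k^0)=(e_k,e_k)\ \ (k\ge3).$$
Here $R_1h_1=e_1+e_2-2\cdot\mathbf 1<0$. Hence the first update gives $w_1=\epsilon\mathbf 1$ for all nearby triples and all small $\epsilon$. From then on, use the variables $\tilde w_1=w_1/\epsilon$ and $\tilde h_1=\epsilon h_1$. They obey (3) with lower bounds $1$ and $\epsilon^2$.

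Set $\epsilon=0$ in these formulas. Direct substitution shows that every update with $k\ge2$ returns $e_k$, and that
$$\tilde w_1^{(t)}=(n_t,1,\dots,1)^{\mathrm T},\quad \tilde h_1^{(t)}=\frac{n_te_1}{n_t^2+M-1},\quad n_1=1,\quad n_{t+1}=n_t+\frac{M-1}{n_t}. \tag{19}$$
Thus $\bar P^{(t)}$ tends to $P^\circ=(e_ke_k^{\mathrm T})_k$. No denominator vanishes in this run, so each rescaled iterate is continuous in the triple and in $\epsilon\ge0$ near these values.

Every term of an exact nonnegative factorization of $X^\circ$ is supported on a single diagonal entry. Hence $P^\circ$ is a strict local minimizer for $X^\circ$. Let $\mathcal B$ be the closed ball of a small radius $r$ about $P^\circ$. By continuity, Lemma 6 applies to $\mathcal B$ at some time $T$, for all nearby triples and all small $\epsilon$. At that time $w_1$ has exponent $1$, and the columns with $k\ge2$ have exponent $0$. These exponents persist, because all terms in $\mathcal B$ are bounded away from zero.

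We next choose $X$. Let $X^\tau$ have upper left block $I_K$ and all other entries equal to $\tau$, where $\tau>0$ is small. Let $X$ be any positive matrix whose entries differ from those of $X^\tau$ by less than $\tau^4$.

Consider a stationary tuple in $\mathcal B$, and scale its factors so that $h_{kk}=1$. Split $W$ and $H$ into their first $K$ rows $W_1,H_1$ and the remaining rows $W_2,H_2$, and split $G$ accordingly. Then $W_1,H_1=I+O(r)$ and $W_2,H_2=O(r)$. Write $Z\approx c$ if all entries of $Z$ are $c(1+O(r+\tau))$.

For this $H$, the unconstrained least squares solution for $W_2$ is $\approx\tau$. It is positive, so by convexity it equals $W_2$. Similarly $H_2\approx\tau$, and hence $G_{22}\approx-\tau$. The gradients with respect to $W_2$ and $H_2$ vanish, so
$$G_{21}=-G_{22}H_2H_1^{-1}\approx(N-K)\tau^2,\qquad G_{12}^{\mathrm T}=-G_{22}^{\mathrm T}W_2W_1^{-1}\approx(M-K)\tau^2.$$
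The remaining gradients are $G_{11}H_1+G_{12}H_2$ and $G_{11}^{\mathrm T}W_1+G_{21}^{\mathrm T}W_2$, where $G_{11}=W_1H_1^{\mathrm T}-I+O(\tau^4)$. For distinct $i,j\le K$, dropping nonnegative terms gives
$$\frac{\partial f}{\partial w_{ij}}\ge w_{ij}-O(r)h_{ij}+\frac{\tau^3}2,\qquad\frac{\partial f}{\partial h_{ij}}\ge\frac{h_{ij}}2-O(r)w_{ij}+\frac{\tau^3}2. \tag{20}$$
The larger of $w_{ij}$ and $h_{ij}$ thus has a positive partial derivative and must be zero. So $W_1$ is diagonal and $H_1=I$. By (20), all $\alpha_k$ and $\beta_k$ are positive.

On this face, the Hessian of $f$ in $(\operatorname{diag}W_1,W_2,H_2)$ is $I+O(r+\tau)$ throughout a box of size $O(r)$. Hence $\mathcal B$ contains at most one stationary tuple. The minimum of $f$ over $\mathcal B$ is attained only in the interior. There is therefore exactly one stationary tuple $P^*$ in $\mathcal B$, and it is a strict local minimizer. By Theorem 3, $\bar P^{(t)}\to P^*$. This proves the first statement.

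A run that starts near $x(P^*)$ stays in $\mathcal B$ with all exponents zero. Its limit is a run of the original HALS algorithm and converges to $P^*$. Theorem 1 holds at $x(P^*)$ with $\nu=1$. Indeed, (20) bounds $\psi$ from below at nearby points where $W_1$ or $H_1$ is not diagonal, and at the other points strong convexity applies after rescaling. Letting $\epsilon\to0$ in (10) gives $\bar f_{t+1}-f^*\le C(\bar f_t-\bar f_{t+1})$ for large $t$, which implies geometric decay. □

The run (19) also shows that Theorem 4 needs its condition on the multipliers. There $m_1=0$, $p_1=1$ and $n_t^2\sim2(M-1)t$, so
$$\bar f_t=\frac{M-1}{2(n_t^2+M-1)}\sim\frac1{4t}.$$

## 7 Replacement of $\epsilon$ with zero

Sano et al. [15, Sect. 3] left open whether replacing every entry equal to $\epsilon$ with zero always turns the output for (2) into a nearly stationary point of (1). As in their experiments, we measure this by the violation of the Karush–Kuhn–Tucker conditions.

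In the situations above, the replacement is beneficial. By (10), it removes the whole leading term of the error. What remains is $o(1/t)$ in the second statement of Theorem 4, and $o(1/t+\epsilon)$ in Theorem 5. In general, however, the answer is negative. We denote the factors after replacement by $(\hat W,\hat H)$.

**Theorem 7** *Let $M=N=3$ and $K=2$. For every $X$ in a nonempty open set of positive matrices, there is $c>0$ with the following property. For all small $\epsilon$ and every global minimizer $(W,H)$ of (2), the value $f(\hat W,\hat H)$ exceeds the optimal value of (1) by at least $c$, and $\nabla f(\hat W,\hat H)$ has an entry less than $-c/\epsilon$.*

*Proof* We first construct $X$. The feasible products $Y=WH^{\mathrm T}$ of (1) are the nonnegative matrices of rank at most two [6]. Put
$$Y^\circ=\begin{pmatrix}0&1&1\\1&2&3\\1&3&4\end{pmatrix}=\begin{pmatrix}0\\1\\1\end{pmatrix}(1,1,2)+\begin{pmatrix}1\\1\\2\end{pmatrix}(0,1,1),\qquad n=(1,1,-1)^{\mathrm T}.$$
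Near $Y^\circ$, the feasible products form the set $\{\det Y=0,\ Y_{11}\ge0\}$. The surface $\det Y=0$ has normal $nn^{\mathrm T}$ at $Y^\circ$, so it has a chart with first coordinate $Y_{11}$. For $X$ near $Y^\circ$, the function $f$ is strongly convex in a small such chart, and all best approximations lie there.

For small $\tau>0$, the matrix $X=Y^\circ+\tau(2nn^{\mathrm T}-e_1e_1^{\mathrm T})$ is positive. The gradient of $f$ in the chart at $Y^\circ$ is then $(\tau,0,\dots,0)$. By the implicit function theorem and convexity, every nearby $X$ has a unique best approximation $Y^*$. It satisfies $Y_{11}^*=0$ and, for some $\pi>0$ and all feasible $Y$ near $Y^*$,
$$G^*=\pi e_1e_1^{\mathrm T}+Z,\qquad f(Y)-f(Y^*)\ge\pi Y_{11}. \tag{21}$$
Here $Z$ is a multiple of the cofactor matrix of $Y^*$, so $ZY^{*\mathrm T}=0$ and $Y^{*\mathrm T}Z=0$.

The matrix $Y^*$ has a factorization with the same zero pattern as the one displayed for $Y^\circ$. To see this, keep $h_{11}=h_{21}=w_{12}=1$ and solve for the other seven nonzero entries from the entries of $Y^*$ other than $Y^*_{11}$ and $Y^*_{33}$. The entry $Y^*_{33}$ then agrees because $\det Y^*=0$. Scale the two terms so that the smallest entries of $h_1$ and $w_2$ equal $\epsilon$, and raise the two zeros to $\epsilon$. This shows that the optimal value of (2) is at most $f(Y^*)+O(\epsilon^2)$.

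Now take any sequence of global minimizers with $\epsilon\to0$. It suffices to prove both bounds, for some $c>0$, along a subsequence. We have $Y\to Y^*$, and $Y_{11}=O(\epsilon^2)$ by (21). Along a subsequence, both terms converge. Since $Y^*$ has rank two, their limits $\sigma_k^*u_k^*v_k^{*\mathrm T}$ are nonzero, with $u_k^*$ in its column space and $v_k^*$ in its row space.

The first column of $Y^*$ is nonzero, so $v_k^*$ has a positive first entry for some $k$. The first entry of $u_k^*$ is then zero. From $\epsilon h_{1k}\le Y_{11}=O(\epsilon^2)$ we get $\|h_k\|=O(\epsilon)$, so $\epsilon\|w_k\|$ is bounded away from zero. By (21),
$$\mathbf 1^{\mathrm T}G^*v_k^*>0,\qquad G^{*\mathrm T}u_k^*=0.$$
Stationarity for (2) gives $\epsilon\mathbf 1^{\mathrm T}G^{\mathrm T}w_k=\langle G,P_k\rangle=\epsilon\mathbf 1^{\mathrm T}Gh_k>0$. Hence some entry $h_{jk}$ has a positive multiplier and equals $\epsilon$.

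It follows that $\hat Y=\hat W\hat H^{\mathrm T}$ satisfies $(Y-\hat Y)e_j\ge\epsilon w_k$. Thus $\hat Y$ stays away from the unique best approximation $Y^*$, which proves the first bound. Since $\hat w_k/\|w_k\|\to u_k^*$, we also have
$$\frac{\partial f}{\partial h_{jk}}(\hat W,\hat H)\le\hat w_k^{\mathrm T}Ge_j-\epsilon\hat w_k^{\mathrm T}w_k=o(\|w_k\|)-(1+o(1))\epsilon\|w_k\|^2<-\frac c\epsilon.\qquad\square$$

## 8 Conclusions

We have shown that the positive lower bound is a singular perturbation of the HALS algorithm. The objective value always exceeds a stationary value by at most $O(1/t+\epsilon)$, and this estimate is sharp on open sets of problems. For the paired order, each collapsed term with a nonzero multiplier costs $\|P_k^*\|^2/t$, and a smaller $\epsilon$ does not reduce this cost. Replacing $\epsilon$ with zero removes the leading error in these cases, but on another open set of data it fails at every global minimizer. These results give a quantitative reason to scale the initial point [9, 10] or to use an update rule without a positive bound [15, 19].

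Two questions remain. One is whether the sequence $\bar P^{(t)}$ always converges when its limit points are not isolated. The other is which constants can occur when the multipliers of a collapsed column vanish, as in (19).
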